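# A Second Law for the Trajectories of Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-controlled flow matching starts from the concern that a generative flow may squeeze part of the data through a low-entropy bottleneck and release it later. We determine how much squeezing exact flow matching can produce. Consider the amount by which the log-density of a trajectory at one noise level exceeds its log-density at a lower one. For every data distribution with finite second moment, the expected positive part of this amount is at most $C\min\{1,\sqrt\Lambda\}$. Here $\Lambda$ is the entropy lost between the two levels, and $C$ is an absolute constant. The bound is sharp and does not involve the dimension, the noise range or any smoothness of the data. After averaging over noise levels, the deterministic sampler also obeys a fluctuation inequality with the same constant as the stochastic one. The deepest sustained bottleneck along a trajectory is governed by the entropy budget: its worst-case size is $\log\Lambda+O(1)$. Without a budget, nearly every trajectory can pass through an arbitrarily deep bottleneck.

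## 1 Introduction

A flow-matching generator [2,3] carries Gaussian noise to data along an ODE. Maduabuchi [1] argued that a good fit at the endpoints can hide an intermediate bottleneck, and proposed a budget on the rate at which the marginals lose entropy. Entropy dips have since been observed along learned paths [4].

Two questions underlie this proposal. Does flow matching, with its exact velocity, create bottlenecks? And can an entropy budget, which averages over all trajectories, protect a single trajectory or a single mode? We answer both for arbitrary data.

Let $p_s$ be the data law blurred by Gaussian noise of variance $2s$, and let $x_s$ be a sampling trajectory. For $a<b$, the *depth* of the bottleneck at level $b$, relative to the cleaner level $a$, is
$$\mathcal D_{a,b}=\log p_b(x_b)-\log p_a(x_a).\tag{1}$$
If $\mathcal D_{a,b}>0$, the neighborhood of the trajectory at level $b$ is $e^{\mathcal D_{a,b}}$ times smaller in volume than it later becomes. The mean of $\mathcal D_{a,b}$ is $-\Lambda$, where $\Lambda$ is the entropy lost from $b$ to $a$. A negative mean does not prevent half of the trajectories from being squeezed severely.

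**Fluctuation theorems for stochastic samplers.** For the diffusion $Y_s$ with the same marginals, $\mathbb E[p_b(Y_b)/p_a(Y_a)]=1$. This is the integral fluctuation theorem of stochastic thermodynamics [5], and it has trajectorial refinements based on martingales [6,7]. These arguments use the noise in the dynamics. They do not apply to the ODE, which has neither a transition density nor a natural martingale.

**Our idea: sampling as online gradient descent.** Run toward the noise, the ODE is gradient descent on the changing objectives $\log p_s$. These objectives are always semiconvex, so each trajectory satisfies a regret bound against every fixed point. Regret controls time averages. To reach a single instant, one must add up errors over infinitely many time scales. We make that sum finite by splitting $p_s$ into a slowly varying part and a remainder. Errors are charged to mass that passes from the remainder to the slow part, and each unit of mass can pass only once.

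**Contributions.**

- **A dimension-free second law.** We prove $\mathbb E(\mathcal D_{a,b})_+\le C\min\{1,\sqrt\Lambda\}$, which is sharp. During generation, a mode of mass $\alpha$ can never regain more than $C/\alpha$ nats of entropy (Sec. 2.2).
- **An exact fluctuation inequality.** The time-averaged depth satisfies $\mathbb E e^{\overline{\mathcal D}}\le1$, even after a transport cost is added to the exponent (Sec. 2.3).
- **What an entropy budget certifies.** Simultaneously over all noise levels, sustained depth is at most $\log(1+\Lambda)+O(1)$, and instantaneous depth is $O(\log^2(2+\Lambda))$ (Sec. 2.4).
- **Stability.** Deep entropy dips are exponentially short-lived, also for inexact velocities whose marginals stay close in relative entropy (Sec. 2.5).
- **Necessity.** The depth $\log\Lambda$ is attained on the line. Without averaging, no exponential moment of the depth has a dimension-free bound (Sec. 2.6).

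**Relevance to vision generators.** Up to a change of time and scale, the same ODE describes flow matching with independent Gaussian noise, the first rectified flow, and the probability flow of a diffusion model [8,9]. Our bounds allow data on manifolds, fractals or finite sets, in any dimension.

**Relation to earlier bounds (what is new).** Since $\mathcal D_{a,b}=\log\det(\partial x_a/\partial x_b)$, an $L$-Lipschitz sampling map has depth at most $d\log L$. Lipschitz, volume-contraction and compressibility bounds are known under log-concavity or regularity assumptions [10–13]. The distribution-free trajectory bounds of [14] are linear in $d$. For arbitrary data, a direct estimate of the divergence gives only $\mathbb E(\mathcal D_{a,b})_+\le\sqrt{d/2}\,\log(b/a)$. Theorem 1 removes both factors. We know of no earlier dimension-free bound for arbitrary data. We take the question from [1] but use none of its theorems.

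Several tools are borrowed. The regret bound is an evolution variational inequality [15,16], and the passage from averages to the last instant follows Shamir and Zhang [17]. Our splitting is in the spirit of hierarchical and $L^1$ total-variation decompositions [18,19]. The maximal inequality of App. C follows Rota and Stein [20,21], and App. D ends with a John–Nirenberg argument [22].

**Roadmap.** Section 2 states the results and sketches the arguments. Complete proofs are in the Appendix.

## 2 Theory

### 2.1 Setup and notation

**Marginals and trajectories.** Let $\mu$ be a probability measure on $\mathbb R^d$ with finite second moment. Put $P_s=e^{s\Delta}$ and $p_s=P_s\mu$. The ODE
$$\dot x_s=-\nabla\log p_s(x_s),\qquad s>0,\tag{2}$$
generates diffeomorphisms that carry $p_a$ to $p_b$; see [23] for well-posedness. Probabilities refer to the random trajectory with $x_s\sim p_s$. Generation runs toward decreasing $s$. Throughout, $0<a<b$ and $f_s=\log p_s(x_s)$. The letters $C,c$ denote positive absolute constants.

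**Entropy budget.** With $\mathcal H(p)=-\int p\log p$ and $\mathcal I(s)=\int|\nabla p_s|^2/p_s$, set
$$\Lambda=\Lambda_{a,b}=\mathcal H(p_b)-\mathcal H(p_a)=\int_a^b\mathcal I(s)\,ds\le\frac d2\log\frac ba .\tag{3}$$

**Flow-matching coordinates.** The interpolant $tX+(1-t)Z$ equals $t(X+\sqrt{2s}\,Z)$ with $\sqrt{2s}=(1-t)/t$. Its velocity $v_t$ has trajectories $t\,x_{s(t)}$. If $t_b<t_a$ are the times of the two levels, then along a trajectory
$$\mathcal D_{a,b}=\int_{t_b}^{t_a}\Big(\nabla\!\cdot v_t-\frac dt\Big)dt .$$
Thus we measure volume after removing the deterministic dilation by $t$, which belongs to the schedule and not to the data. The entropy-rate budget $\lambda$ of [1] gives $\Lambda\le\lambda(t_a-t_b)+d\log(t_a/t_b)$.

**Sustained depth.** Let $\pi_{a,b}$ be the probability measure on $[a,b]$ proportional to $ds/\sqrt s$. It is uniform in the standard deviation of the noise. Define
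$$\overline{\mathcal D}_{a,b}=\int\mathcal D_{a,s}\,\pi_{a,b}(ds).$$

### 2.2 The second law

**Theorem 1 (Second law for trajectories).** *For every $d$, $\mu$, $a$ and $b$,*
$$\boxed{\ \mathbb E\,(\mathcal D_{a,b})_+\le C\min\{1,\sqrt\Lambda\}.\ }$$
*Conversely, for every $\lambda>0$ there are a target on $\mathbb R$ and levels $a<b$ with $\Lambda\le\lambda$ and $\mathbb E(\mathcal D_{a,b})_+\ge c\min\{1,\sqrt\lambda\}$.*

*Proof sketch.* At times approaching $b$ geometrically, remove from $p_s$ a sub-density that varies slowly on the remaining diffusion length. Let $q_s$ collect the removed pieces. The trajectory is a gradient flow of $\log\max(p_s,2q_s)$, up to an error of bounded energy. For this modified objective, the regret errors are summable over scales. See App. B, and App. E.1 for the converse.

**Modes.** A *mode* of mass $\alpha$ is any event of probability $\alpha$, for example the trajectories that end in one semantic class. Unlike the fixed regions of [1], it travels with the flow. Let $\nu_s$ be the law of $x_s$ given this event.

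**Corollary 2 (Every mode obeys the second law).** *For every mode of mass $\alpha$ and all $a<b$,*
$$\mathcal H(\nu_a)\le\mathcal H(\nu_b)+C/\alpha .$$

*Proof.* The flow is invertible, so $\nu_s$ is a restriction of $p_s/\alpha$. Hence $\mathcal H(\nu_a)-\mathcal H(\nu_b)$ is the conditional mean of $\mathcal D_{a,b}$ on the mode. Apply Theorem 1. ∎

**Interpretation.** Theorem 1 gives $\mathbb E|\mathcal D_{a,b}|\le\Lambda+C$. For exact flow matching, the expected integrated divergence therefore cannot conceal a large cancellation between trajectories.

### 2.3 An exact fluctuation inequality

**Theorem 3 (Integral fluctuation inequality).** *For every $d$, $\mu$, $a$ and $b$,*
$$\mathbb E\exp\Big(\overline{\mathcal D}_{a,b}+\frac{|x_b-x_a|^2}{4\sqrt b\,(\sqrt b-\sqrt a)}\Big)\le1 .$$
*In particular, $\mathbb P(\overline{\mathcal D}_{a,b}\ge D)\le e^{-D}$.*

*Proof sketch.* On average over $s$, the moving point $x_s$ sees a lower log-density than the fixed point $x_a$. Each ratio $p_s(x_a)/p_a(x_a)$ has mean one. See App. A.

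### 2.4 Anti-collapse guarantees under an entropy budget

Theorems 1 and 3 concern levels fixed in advance. Different trajectories may be squeezed at different levels, and this is where the budget is needed.

**Theorem 4 (The deepest bottleneck).** *For every $d$, $\mu$, $a$ and $b$:*

1. $\displaystyle\mathbb E\exp\Big(\sup_{a<s\le b}\overline{\mathcal D}_{a,s}\Big)\le2(1+\Lambda)$.
2. *For $0<\delta<1$, with probability at least $1-\delta$,*
$$\sup_{a<s\le b}\mathcal D_{a,s}\le C\log^2\frac{2+\Lambda}{\delta}.$$

*Proof sketch.* The regret bound reduces both claims to the maximal function of the heat semigroup. Its integral is controlled by $\Lambda$ through Doob's inequality. See App. C.

**Consequence.** By (3), the deepest bottleneck of a typical trajectory is polylogarithmic in $d\log(b/a)$, whatever the data.

### 2.5 Stability under perturbations

Let $(y_s)_{a\le s\le b}$ be a random absolutely continuous path with laws $\nu_s$, and assume $\mathbb E|y_a|^2+\mathbb E\int_a^b|\dot y_s|^2ds<\infty$. Put
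$$K=\sup_s\mathrm{KL}(\nu_s\|p_s),\qquad\mathcal L=\mathbb E\int_a^b|\dot y_s+\nabla\log p_s(y_s)|^2ds .$$

**Theorem 5 (Deep bottlenecks are brief).** *Suppose $K'=(\sqrt K+\sqrt{\mathcal L/2})^2$ is positive and finite. Then for all $D\ge0$,*
$$\pi_{a,b}\{s:\mathcal H(\nu_s)<\mathcal H(\nu_a)-D\}\le e^{1-D/K'} .$$

*Proof sketch.* Apply the regret bound on each excursion of the entropy below a given level. See App. D.

For a mode of the exact flow, $K'=\log(1/\alpha)$. For a learned flow, the bound on $K$ is a separate hypothesis.

### 2.6 Failure without entropy control

**Theorem 6 (Bottlenecks of exact flow matching).**

1. *For $D\ge1$ and $0<\delta<1$, there are a target on $\mathbb R$ and levels $a<b$ such that $\Lambda\le Ce^D\log(2/\delta)$ and*
$$\mathbb P\Big(\sup_{a<s\le b}\overline{\mathcal D}_{a,s}\ge D\Big)\ge1-\delta .$$
2. *For $D\ge2$, there are a dimension $d$ and a compactly supported target such that*
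$$\mathbb P(\mathcal D_{1,2}\ge D)\ge\exp\big(-C\sqrt{D\log D}\big).$$

*Proof sketch.* The first target is a cascade that gives each trajectory many chances to land in a sparse region. The second is a relay of populations. Each is faster than the last, and pushes the same small mode to where the next will appear. See App. E.

**Direct comparison.** Part 1 shows that Theorem 4(1) identifies the worst-case depth up to an additive constant, at any fixed confidence. Part 2 shows that $\sup_{d,\mu}\mathbb Ee^{\theta\mathcal D_{1,2}}=\infty$ for every $\theta>0$. The stochastic fluctuation theorem is therefore false for the ODE with any exponent, and the averaging in Theorem 3 is necessary.

## 3 Conclusion

Exact flow matching obeys a second law mode by mode, with an error independent of the data and the dimension. It can nevertheless squeeze nearly every trajectory at some noise level. An entropy budget limits such sustained bottlenecks to depth $\log\Lambda+O(1)$, and no better bound holds.

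Two finer questions remain open. The worst-case tail of $\mathcal D_{a,b}$ lies between $e^{-C\sqrt{D\log D}}$ and $C/D$. The worst-case instantaneous depth over all levels lies between the orders $\log\Lambda$ and $\log^2\Lambda$.

# Appendix

## A. Heat-Flow Preliminaries and the Regret Bound

For every nonzero finite positive measure $\nu$,
$$\nabla^2\log P_\tau\nu\succeq-\frac1{2\tau}I,\tag{4}$$
because $\log P_\tau\nu+|x|^2/4\tau$ is the logarithm of a Laplace transform. We also use the classical relations [24]
$$\frac d{ds}\mathcal H(p_s)=\mathcal I(s)\le\frac d{2s},\qquad\mathcal I'(s)=-2\int p_s|\nabla^2\log p_s|^2 .\tag{5}$$

**Lemma A.1 (Two dimension-free estimates).** *Let $w\in W^{1,1}(\mathbb R^d)$, and let $h$ be measurable with $0\le h\le w$. Then*
$$\|P_\tau w-w\|_1\le\sqrt{2\tau}\,\|\nabla w\|_1,\qquad\|\nabla P_\tau h\|_1\le\sqrt{2/\tau}\,\|w\|_1+\|\nabla w\|_1 .$$

*Proof.* The first bound is the pseudo-Poincaré inequality [25]. Average $\|w(\cdot+z)-w\|_1\le\|z\cdot\nabla w\|_1$ over $z=\sqrt{2\tau}Z$, with $Z$ standard Gaussian.

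For the second, fix a unit vector $e$ and put $\zeta=e\cdot Z$. Then
$$|\partial_eP_\tau h(x)|\le(2\tau)^{-1/2}\,\mathbb E\big[w(x+\sqrt{2\tau}Z)\,|\zeta|\big].$$
The function $\psi(\zeta)=\zeta/\sqrt{1+\zeta^2}$ satisfies $|\psi|\le1$ and $|\zeta|\le2+\zeta\psi-\psi'$. By Gaussian integration by parts, the expectation is at most $2P_\tau w(x)+\sqrt{2\tau}\,P_\tau|\nabla w|(x)$. Take the supremum over $e$ and integrate in $x$. ∎

**Lemma A.2 (Regret).** *Every trajectory satisfies*
$$\overline{\mathcal D}_{a,b}+\frac{|x_b-x_a|^2}{4\sqrt b\,(\sqrt b-\sqrt a)}\le\int\log\frac{p_s(x_a)}{p_a(x_a)}\,\pi_{a,b}(ds).$$

*Proof.* By (2) and (4), for every fixed $y$,
$$\frac d{ds}\frac{|x_s-y|^2}{2\sqrt s}=\frac1{\sqrt s}\Big(\langle\nabla\log p_s(x_s),y-x_s\rangle-\frac{|x_s-y|^2}{4s}\Big)\le\frac{\log p_s(y)-f_s}{\sqrt s}.\tag{6}$$
Take $y=x_a$, integrate over $[a,b]$, and divide by $2(\sqrt b-\sqrt a)$. ∎

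**Proof of Theorem 3.** Exponentiate Lemma A.2 and apply Jensen's inequality to $\pi_{a,b}$. Then use $\mathbb E[p_s(x_a)/p_a(x_a)]=\int p_s=1$. ∎

## B. The Second Law

By dilation we may assume $b=1$. Write $u=1-s$, and for $j\ge1$ put
$$\ell_j=2^{-j},\qquad s_j=1-\ell_j^2,\qquad J_j=[s_j,s_{j+1}),\qquad\|w\|_{(j)}=\|w\|_1+\ell_j\|\nabla w\|_1 .$$
On $J_j$ we have $\ell_j^2/4<u\le\ell_j^2$.

Call a function $F\ge0$ on $[s_2,1)$ *summable* if $\int F\,ds/u$ is bounded by an absolute constant. If $c_j\ge0$ and $\sum_jc_j\le C$, the function equal to $c_j$ on $J_j$ is summable.

### B.1. Extracting the slow part

We choose functions $h_j\ge0$ recursively. For $s\in J_j$, set
$$q_s=\sum_{1\le k<j}P_{s-s_k}h_k,\qquad r_s=p_s-q_s ,$$
and set $q_s=0$ for $s<s_1$. Let
$$\beta_j=\sup\Big\{\int h-\ell_j\|\nabla h\|_1:\ h\in W^{1,1},\ 0\le h\le r_{s_j}\Big\}\ge0 .$$
Choose an admissible $h_j$ whose value is within $2^{-j}$ of $\beta_j$. We can take $h_1\not\equiv0$, using a small multiple of $p_{s_1}$ if $\beta_1=0$.

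Since $r_{s_{j+1}}=P_{s_{j+1}-s_j}(r_{s_j}-h_j)\ge0$, the recursion is well defined. For $s\ge s_2$ we have $0<q_s\le p_s$.

Put $\epsilon_j=\int h_j+2^{-j}$ and $\tau_j=\sum_{k<j}2^{k-j}\epsilon_k$. The pieces have total mass at most one, so
$$\sum_j\epsilon_j\le2,\qquad\sum_j\tau_j\le2,\qquad\beta_j\le\epsilon_j,\qquad\ell_j\|\nabla h_j\|_1\le\epsilon_j .\tag{7}$$
For $s\in J_j$ and $s\le\rho\in J_i$, these bounds and Lemma A.1 give
$$\ell_j\|\nabla q_s\|_1\le\tau_j,\qquad\|q_\rho-q_s\|_{(i)}\le3\tau_j+\tau_i+\sum_{k=j}^{i}\epsilon_k .\tag{8}$$

**Lemma B.1 (Relative energy).** *The function $\mathcal E(s)=\int\sqrt{p_sq_s}\,|\nabla\log(p_s/q_s)|^2$ satisfies $\int_{s_2}^1\mathcal E\,ds\le4$.*

*Proof.* On each $J_j$, both $p$ and $q$ solve the heat equation. Hence
$$(\partial_s-\Delta)\sqrt{pq}=\tfrac14\sqrt{pq}\,|\nabla\log(p/q)|^2 .$$
Integrate against spatial cutoffs increasing to one. The Laplacian term disappears because $\sqrt{pq}\le p$ is integrable. Thus $\int\sqrt{pq}$ increases at rate $\mathcal E/4$. Its jumps at the times $s_j$ are upward, and it never exceeds one. ∎

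### B.2. The remainder avoids slowly varying functions

**Lemma B.2.** *If $s\in J_j$, $0\le h\le r_s$ and $i>j$, then*
$$\int h\le\ell_i\|\nabla P_{s_i-s}h\|_1+2\sum_{k=j}^i\epsilon_k .$$

*Proof.* The function
$$\tilde h=\Big(P_{s_i-s}h-\sum_{k=j}^{i-1}P_{s_i-s_k}h_k\Big)_+$$
lies below $r_{s_i}$. Hence $\int\tilde h-\ell_i\|\nabla\tilde h\|_1\le\beta_i\le\epsilon_i$. By (7), subtracting the $k$th piece lowers the mass by at most $\epsilon_k$ and raises the gradient term by at most $\epsilon_k$. ∎

**Lemma B.3 (Overlap).** *There are numbers $F_j\ge0$ with $\sum_jF_j\le C$ such that, for $s\in J_j$ and every nonnegative $W\in W^{1,1}$,*
$$\int W\log(1+r_s/W)\le2^{-7}\|W\|_{(j)}+F_j .$$

*Proof.* For $m\ge0$, apply Lemma B.2 to $h=\min(r_s,2^mW)$ with $i=j+m+10$. Here $s_i-s\ge\frac3{16}\ell_j^2$, so Lemma A.1 gives $\ell_j\|\nabla P_{s_i-s}h\|_1\le4\cdot2^m\|W\|_{(j)}$. Therefore
$$\int\min(r_s,2^mW)\le2^{-8}\|W\|_{(j)}+2\sum_{k=j}^{j+m+10}\epsilon_k .$$
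Multiply by $2^{-m}$ and sum, using $\log(1+x)\le\sum_{m\ge0}\min(2^{-m}x,1)$. This proves the inequality with
$$F_j=2\sum_{m\ge0}2^{-m}\sum_{k=j}^{j+m+10}\epsilon_k .$$
By (7), $\sum_jF_j\le C$. ∎

**Lemma B.4.** *Let $w_s=q_s(1-q_s/p_s)^2$. The function equal to $\|w_s\|_{(j)}$ for $s\in J_j$ is summable.*

*Proof.* Put $v=q/p\le1$. We have $|\nabla w|\le|\nabla q|+2q(1-v)|\nabla v|$ and $\int q|\nabla v|^2\le\mathcal E$. By (8) and Cauchy–Schwarz,
$$\ell_j\|\nabla w\|_1\le\tau_j+\|w\|_1+\ell_j^2\mathcal E .$$
Also $w\le vr\le r$. Lemma B.2 with $i=j+1$ gives
$$\|w\|_1\le\tfrac12\ell_j\|\nabla w\|_1+2(\epsilon_j+\epsilon_{j+1}).$$
Combining the two bounds, $\|w_s\|_{(j)}\le C(\tau_j+\epsilon_j+\epsilon_{j+1}+u\,\mathcal E(s))$. This is summable by (7) and Lemma B.1. ∎

### B.3. The modified objective and its envelope

Define $\hat p_s=\max(p_s,2q_s)$, so that $p_s\le\hat p_s\le2p_s$. For $s\ge s_2$, every piece of $q_s$ has been smoothed for a time at least $3u$. By (4), both $\log p_s$ and $\log q_s$ then have Hessian at least $-I/(6u)$. Hence $\log\hat p_s+\kappa_s|x|^2/2$ is convex, where
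$$\kappa_s=\frac1{2s}\quad(s<s_2),\qquad\kappa_s=\frac1{6u}\quad(s\ge s_2).$$

Introduce the weights
$$\omega(s)=\frac{1-s}{\sqrt s},\qquad\Omega(s)=\int_s^1\omega,\qquad\eta_s=\frac{\Omega(s)}{\omega(s)}\ge\frac{\sqrt s\,u}2 .$$
Let $\varpi_s(d\rho)=\omega(\rho)\,d\rho/\Omega(s)$, a probability measure on $[s,1]$. For $s\ge s_2$ its density is at most $3/u$. Two facts follow:

- If $F$ is summable, so is $s\mapsto\int F\,d\varpi_s$, by Fubini's theorem.
- For $s\in J_j$ and $i\ge j\ge2$, we have $\varpi_s(J_i)\le9\cdot4^{j-i}$.

Set
$$A_s(y)=\int\log\hat p_\rho(y)\,\varpi_s(d\rho),\qquad\phi_s(x)=\inf_y\Big\{A_s(y)+\frac{|x-y|^2}{2\eta_s}\Big\}.$$
Then $\phi_s\le A_s$, and Jensen's inequality gives $\int e^{A_s}\le2$.

**Proposition B.5.** *The function $s\mapsto\int(e^{\phi_s}-2q_s)_+$ is summable.*

*Proof.* Fix $s\in J_j$ with $j\ge2$. Write
$$g=e^{\phi_s},\qquad L=A_s-\phi_s,\qquad G=(g-2q_s)_+,\qquad S=\int_{\{G>0\}}(gL+G).$$
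Since $g(L+1)\le e^{A_s}$, we have $S\le2$. We will show that $S$ is summable.

*Step 1: the envelope varies slowly.* On $[s_2,1)$ we have $\kappa\omega\le-\dot\omega/6$. Hence $A_s+|y|^2/(12\eta_s)$ is convex. The minimization defining $\phi_s(x)$ is therefore strongly convex, with modulus at least $1/(2\eta_s)$. It follows that $\phi_s$ is $C^1$, with $\nabla\phi_s(x)=(x-y)/\eta_s$ at the minimizer $y$, and that
$$L\ge\frac{\eta_s}4|\nabla\phi_s|^2 .$$
As $\eta_s\ge\ell_j^2/9$, we get $\ell_j|\nabla\phi_s|\le6\sqrt L$. The function $\tilde G=G^2/g$ satisfies $\tilde G\le G$ and $|\nabla\tilde G|\le2G|\nabla\phi_s|+4|\nabla q_s|$. Using $2\sqrt L\le1+L$ and (8),
$$\|\tilde G\|_{(j)}\le7S+4\tau_j .\tag{9}$$

*Step 2: the excess must overlap the remainder.* For $\rho\ge s$,
$$\hat p_\rho\le2q_s+z_\rho,\qquad z_\rho=2|q_\rho-q_s|+r_\rho\mathbf 1_{\{p_\rho>2q_\rho\}}.$$
On $\{G>0\}$ we have $2q_s=g-G$, so $L\le\int\log(1-G/g+z_\rho/g)\,\varpi_s(d\rho)$. For $x\ge0$ and $0\le\gamma\le1$,
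$$\log(1+x-\gamma)\le\log(1+x)-\frac\gamma{1+x}\le2\log(1+x)-\gamma .$$
Consequently, on $\{G>0\}$,
$$gL+G\le\int\Big[4|q_\rho-q_s|+2g\log(1+r_\rho/g)\,\mathbf 1_{\{p_\rho>2q_\rho\}}\Big]\varpi_s(d\rho).\tag{10}$$

On $\{p_\rho>2q_\rho\}$ we claim that
$$g\le W_\rho:=4\tilde G+4|q_\rho-q_s|+16w_\rho .$$
If $g>4q_s$, then $g\le4\tilde G$. Otherwise $g\le4|q_\rho-q_s|+4q_\rho$, and $q_\rho\le4w_\rho$ on this set. The function $g\mapsto g\log(1+r/g)$ is increasing. So the last term in the brackets of (10) is at most $2W_\rho\log(1+r_\rho/W_\rho)$.

*Step 3: absorption.* Integrate (10) in space and apply Lemma B.3 at time $\rho\in J_i$. Since $i\ge j$, (9) also bounds $\|\tilde G\|_{(i)}$. We obtain
$$S\le\frac7{16}S+C\tau_j+C\int\Big[\|q_\rho-q_s\|_{(i)}+\|w_\rho\|_{(i)}+F_i\Big]\varpi_s(d\rho),$$
where $i$ depends on $\rho$. Absorb the first term. The remaining terms are summable by (7), (8), Lemmas B.3 and B.4, and the two facts about $\varpi_s$. ∎

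### B.4. Proof of the upper bound in Theorem 1

**Regret for the modified objective.** Let $e_s=\mathbf 1_{\{p_s<2q_s\}}\nabla\log(p_s/q_s)$, evaluated at $x_s$, with $e_s=0$ for $s<s_2$. On the indicated set, $p\le\sqrt{2pq}$. By Lemma B.1,
$$\mathbb E\int_a^1|e_s|^2ds\le4\sqrt2 .\tag{11}$$
The vector $\nabla\log p_s(x_s)-e_s$ is the gradient of a branch of $\log\hat p_s$ that attains the maximum at $x_s$. Put $\hat f_s=\log\hat p_s(x_s)$. Semiconvexity and Young's inequality give, for every $y$,
$$\frac d{ds}\frac{|x_s-y|^2}2\le\log\hat p_s(y)-\hat f_s+u|e_s|^2+\Big(\kappa_s+\frac1{2u}\Big)\frac{|x_s-y|^2}2 .$$
We have $-\dot\omega/\omega=\frac1{2s}+\frac1u\ge\kappa_s+\frac1{2u}$. Multiply by $\omega$, integrate from $s$ to $1$, and minimize over $y$. The result is
$$N(s):=\int\big(\hat f_\rho-(1-\rho)|e_\rho|^2\big)\,\varpi_s(d\rho)\le\phi_s(x_s).\tag{12}$$

**From averages to the last instant.** Differentiating the definition of $N$ and using (12), for almost every $s$,
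$$N'(s)=\frac{N(s)-\hat f_s+u|e_s|^2}{\eta_s}\le\frac{(\phi_s(x_s)-\hat f_s)_++u|e_s|^2}{\eta_s}.$$
Almost surely $\liminf_{s\uparrow1}N(s)\ge f_1$. Indeed, $\hat f\ge f$, the function $f$ is continuous, and the error term in $N(s)$ is at most $3\int_s^1|e_\rho|^2d\rho$. Therefore
$$f_1-f_a\le\phi_a(x_a)-f_a+\int_a^1\frac{(\phi_s(x_s)-\hat f_s)_++u|e_s|^2}{\eta_s}\,ds .\tag{13}$$

For every $s$,
$$\mathbb E(\phi_s(x_s)-f_s)_+\le\mathbb Ee^{\phi_s(x_s)-f_s}=\int e^{\phi_s}\le2 .$$
This bounds the first term of (13). It also bounds the integral over $s<s_2$, where $1/\eta_s\le32/\sqrt s$. For $s\ge s_2$ we have $1/\eta_s\le3/u$ and
$$\mathbb E(\phi_s(x_s)-\hat f_s)_+\le\int\hat p_s\log_+\frac{e^{\phi_s}}{\hat p_s}\le\int(e^{\phi_s}-2q_s)_+ .$$
Proposition B.5 and (11) now give $\mathbb E(\mathcal D_{a,1})_+\le C$.

**Small budgets.** Suppose $0<\Lambda\le1$, and let $n=\lceil1/\Lambda\rceil$. For the target $\mu^{\otimes n}$, the depth is $\sum_{i\le n}(Y_i-\Lambda)$, where the $Y_i$ are independent copies of the centered variable $\mathcal D_{a,b}+\Lambda$. The bound just proved holds in dimension $nd$, and $n\Lambda\le2$. Hence
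$$\mathbb E\Big|\sum Y_i\Big|=2\,\mathbb E\Big(\sum Y_i\Big)_+\le C .$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum Y_i|\ge c\,\mathbb E(\sum Y_i^2)^{1/2}\ge c\sqrt n\,\mathbb E|Y_1|$. Thus $\mathbb E(\mathcal D_{a,b})_+\le\mathbb E|Y_1|\le C\sqrt\Lambda$. ∎

## C. The Deepest Bottleneck

**Lemma C.1 (Maximal inequality).** *For $0<s<T$, the function $M=\sup_{s\le\rho\le T}p_\rho$ satisfies*
$$\int M\le2(1+\Lambda_{s,T}),\qquad\int(M-8p_s)_+\le C\Lambda_{s,T}.$$

*Proof.* Let $(Y_\rho)_{s\le\rho\le T}$ be Brownian motion with generator $\Delta$, started from Lebesgue measure. Weighting its law by $p_T(Y_T)$ gives a probability measure $\tilde{\mathbb P}$. By reversibility,
$$L_\rho=p_\rho(Y_\rho)/p_T(Y_T)$$
is a positive $\tilde{\mathbb P}$-martingale as $\rho$ decreases from $T$. It starts at one, and its final value $L=L_s$ satisfies $\tilde{\mathbb E}L\log L=\Lambda_{s,T}$. Let $L^*=\sup_\rho L_\rho$.

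Under the unweighted law, $p_{2\rho-s}(Y_s)$ is the conditional expectation of $p_\rho(Y_\rho)$ given $Y_s$. Hence
$$\int M\le\tilde{\mathbb E}L^*,\qquad\int(M-8p_s)_+\le\tilde{\mathbb E}(L^*-8L)_+ .$$
Integrating Doob's inequality $y\,\tilde{\mathbb P}(L^*>y)\le\tilde{\mathbb E}[L;L^*>y]$ over $y>1$ gives
$$\tilde{\mathbb E}L^*-1\le\tilde{\mathbb E}L\log L^*\le\tilde{\mathbb E}L\log L+e^{-1}\tilde{\mathbb E}L^* .$$
Truncating $L^*$ justifies absorbing the last term, which proves the first bound.

Doob's inequality also gives $y\,\tilde{\mathbb P}(L^*>y)\le2\tilde{\mathbb E}[L;L>y/2]$. Integrating over $y>4$,
$$\tilde{\mathbb E}(L^*-8L)_+\le\tilde{\mathbb E}\big[2L\log_+(L/2)+(4-8L)_+\big]\le C\,\tilde{\mathbb E}[L\log L-L+1].$$
This is the second bound. ∎

**Proof of Theorem 4(1).** By Lemma A.2, $\exp\overline{\mathcal D}_{a,s}\le\sup_{a\le\rho\le b}p_\rho(x_a)/p_a(x_a)$ for all $s\le b$. Take expectations and apply Lemma C.1. ∎

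**Proof of Theorem 4(2).** Replace $\mu$ by $p_a$ and shift time, so that $a=0$. The density and the trajectories are then smooth up to time zero, and Lemmas A.2 and C.1 remain valid there.

*Two random variables.* Let $b_m=4^{-m}b$ for $m\ge0$, and define
$$\Xi_{s,m}=\log\sup_{s\le\rho\le b_m}\frac{p_\rho(x_s)}{p_s(x_s)},\qquad\psi_s=\frac{\Delta p_s}{p_s}(x_s),$$
$$Q_1=\sum_m\int(e^{\Xi_{s,m}}-8)_+\,\pi_{0,b_m}(ds),\qquad Q_2=\int_0^bs\,\psi_s^2\,ds .$$
By Lemma C.1,
$$\mathbb EQ_1\le C\sum_m\int_0^{b_m}\mathcal I(\rho)\sqrt{\rho/b_m}\,d\rho\le C\Lambda .$$
All derivatives of $\log p_s$ have finite moments under $p_s$. The integrated Bochner formula, with (4) and (5), therefore gives
$$\mathbb E\psi_s^2=\int p_s\Big(|\nabla^2\log p_s|^2-\nabla^2\log p_s(\nabla\log p_s,\nabla\log p_s)\Big)\le-\frac{\mathcal I'(s)}2+\frac{\mathcal I(s)}{2s}.$$
Integrating by parts in $s$, we get $\mathbb EQ_2\le\Lambda$.

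*A bound along each trajectory.* Fix $T\in(b_{m+1},b_m]$, and put $\eta=1/(2+Q_1+Q_2)$. For $0\le z<1$, write
$$\Xi(z)=\Xi_{Tz^2,m},\qquad N(z)=\frac1{1-z}\int_z^1f_{T\zeta^2}\,d\zeta .$$
Since $\pi_{0,T}\le2\pi_{0,b_m}$, we have $\int_0^1e^{\Xi(z)}dz\le8+2Q_1$. Lemma A.2 gives
$$N(0)\le f_0+\Xi_{0,0},\qquad N'(z)=\frac{N(z)-f_{Tz^2}}{1-z}\le\frac{\Xi(z)}{1-z}.$$
Using $\Xi\le2\log(1/\eta)+\eta^2e^\Xi$,
$$N(1-\eta)-N(0)\le2\log^2(1/\eta)+\eta(8+2Q_1)\le2\log^2(1/\eta)+4 .$$
Finally, $\dot f_s=\Delta\log p_s(x_s)\le\psi_s$. By Cauchy–Schwarz,
$$f_T-N(1-\eta)\le\int_{T(1-\eta)^2}^T|\psi_s|\,ds\le2\sqrt{\eta Q_2}\le2 .$$
Thus, simultaneously for all $T\le b$,
$$\mathcal D_{0,T}\le\Xi_{0,0}+2\log^2(2+Q_1+Q_2)+6 .$$
Markov's inequality, applied to $e^{\Xi_{0,0}}$ and to $Q_1+Q_2$, finishes the proof. ∎

## D. Stability Under Perturbations

**Proof of Theorem 5.** Put $e_s=\dot y_s+\nabla\log p_s(y_s)$ and $G(s)=\mathcal H(\nu_a)-\mathcal H(\nu_s)$. The entropies are finite, and $\nu_s$ is continuous in $W_2$. Hence $G$ is lower semicontinuous.

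Fix $D\ge0$. Consider a component of $\{G>D\}$ with endpoints $s<s'$. Then $G(s)\le D$. For $\rho$ in the component,
$$\mathbb E\log p_\rho(y_s)\le-\mathcal H(\nu_s),\qquad-\mathbb E\log p_\rho(y_\rho)\le\mathcal H(\nu_\rho)+K .$$
Define
$$V(\rho)=\frac{\mathbb E|y_\rho-y_s|^2}{2\sqrt\rho}+\int_s^\rho\frac{G(r)-D}{\sqrt r}\,dr .$$
Repeat the computation (6) with comparison point $y_s$, keeping the velocity error. Taking expectations,
$$V'(\rho)\le K\rho^{-1/2}+\sqrt2\,\rho^{-1/4}(\mathbb E|e_\rho|^2)^{1/2}\sqrt{V(\rho)} .$$
Let $\Theta=\int_s^{s'}\rho^{-1/2}d\rho$. Integration and Cauchy–Schwarz give $\sqrt{V(s')}\le\sqrt{K\Theta}+\sqrt{\mathcal L\Theta/2}$, that is, $V(s')\le K'\Theta$.

Sum over the components. The function $\Psi(D)=\int(G-D)_+\,d\pi_{a,b}$ then satisfies
$$\Psi(D)\le K'\,\pi_{a,b}\{G>D\}=-K'\Psi'(D),$$
where the derivative is taken from the right. Hence $\Psi(D)\le K'e^{-D/K'}$. For $D\ge K'$, Markov's inequality gives
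$$\pi_{a,b}\{G>D\}\le\Psi(D-K')/K'\le e^{1-D/K'} .$$
For $D<K'$ the claim is trivial. ∎

## E. Failure Cases

### E.1. A stopped cascade on the line

**Construction.** Fix $0<\varepsilon<1$ and $n\ge1$. Start with $F_0=\mathbf 1_{[0,1]}$, and call $[0,1]$ alive. At stage $i$, divide every living interval into $2k_i$ equal intervals. Multiply the density on them alternately by $2-\varepsilon$ and by $\varepsilon$. Intervals of the first kind stay alive. Those of the second kind are *stopped* and never change again.

Call the resulting density $F_i$, and let $\mu=F_n\,dx$. Then $\varepsilon\le F_n\le2^n$ on $[0,1]$. The mass that is never stopped is $(1-\varepsilon/2)^n$.

By (5), the limit $x_0=\lim_{s\downarrow0}x_s$ exists and has law $\mu$. Moreover,
$$\mathbb E\sup_{\rho\le s}|x_\rho-x_0|^2\le\Big(\int_0^s\sqrt{\mathcal I}\Big)^2\le2s .\tag{14}$$

**Choice of scales.** Choose $b_1,k_1,b_2,k_2,\dots$ in this order, and $a$ last.

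Given $F_{i-1}$, take $b_i$ small. By (14) and the bound $F_n\le2^n$, two things hold with probability close to one, whatever the later choices:

- The point $x_0$ is farther than $2b_i^{1/3}$ from every jump of $F_{i-1}$.
- The trajectory stays within $b_i^{1/3}$ of $x_0$ for $s\le b_i$.

On this event, $P_sF_{i-1}(x_s)$ is uniformly close to $F_{i-1}(x_0)$ for $s\le b_i$. Also $\varepsilon/2\le p_s(x_s)\le2^n$.

Next take $k_i$ large. All stages from $i$ on move mass only within pairs of the new intervals. So $p_s$ is uniformly close to $P_sF_{i-1}$ for $s\in[b_i^2,b_i]$. The omitted range $[a,b_i^2]$ has $\pi_{a,b_i}$-measure at most $\sqrt{b_i}$.

Finally, take $a$ so small that $f_a$ is close to $\log F_n(x_0)$ with high probability, and put $b=b_1$. Since $\mu$ is supported in $[0,1]$, we have $\limsup_{b\downarrow0}\mathcal H(p_b)\le0$, uniformly in the later choices.

For any tolerance $\gamma>0$, we have thus arranged that $\Lambda\le-\mathcal H(\mu)+\gamma$, and that outside an event of probability $\gamma$,
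$$x_0\text{ is stopped at stage }i\quad\Longrightarrow\quad\min\{\mathcal D_{a,b_i},\overline{\mathcal D}_{a,b_i}\}\ge\log(1/\varepsilon)-\gamma .\tag{15}$$

**Proof of Theorem 6(1).** Take $\varepsilon=e^{-D-1}$, $n=\lceil(2/\varepsilon)\log(2/\delta)\rceil$ and $\gamma=\delta/2$. The unstopped mass is at most $\delta/2$, and $\Lambda\le n\log2+1$. Apply (15). ∎

**Proof of the converse in Theorem 1.** Take $n=1$ and $\varepsilon=1-\theta$, where $\theta=\frac12\min\{1,\sqrt\lambda\}$. Then $-\mathcal H(\mu)\le\theta^2$, and the stopped mass is at least $1/4$. For small $\gamma$, we get $\Lambda\le\lambda$, and (15) gives $\mathbb E(\mathcal D_{a,b})_+\ge\theta/8$. ∎

### E.2. A relay in high dimension

We prove Theorem 6(2). We first analyze a Gaussian model on $\mathbb R^n$, and then realize it by a heat flow. Let $\bar\Phi$ be the standard normal upper tail, and let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors.

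**Step 1: the model.** Fix $H\ge1$, $\varepsilon>0$, rates $\lambda_1,\dots,\lambda_n\ge1$, and positive weights $\alpha_0,\dots,\alpha_n$ with sum one. Put $m_0=0$ and
$$m_j(s)=H\sum_{i<j}e^{\lambda_i(2-s)}\mathbf e_i-\varepsilon e^{\lambda_j(2-s)}\mathbf e_j,\qquad F_s(\xi)=\sum_{j=0}^n\alpha_je^{\langle m_j(s),\xi\rangle-|m_j(s)|^2/2}.$$
For $1\le s\le2$, consider the flow
$$\dot\xi_i=-\lambda_i\,\partial_i\log F_s(\xi),\qquad\xi(1)=\xi^0 .\tag{16}$$

Let $\lambda_n\to\infty$, then $\lambda_{n-1}\to\infty$, and so on, and finally let $\varepsilon\to0$. We claim that, locally uniformly in $\xi^0$,
$$F_1(\xi^0)\to\alpha_0,\qquad\xi(2)\to\bar\xi,\qquad F_2(\xi(2))\to B_{n+1}.$$
The limits are given by $B_1=\alpha_0$ and
$$W_j=\alpha_j\prod_{i<j}e^{H\bar\xi_i-H^2/2},\qquad\bar\Phi(\bar\xi_j)=\frac{B_j}{B_j+W_j}\,\bar\Phi(\xi_j^0),\qquad B_{j+1}=B_j+W_j .\tag{17}$$

To prove this, add term $j$ and coordinate $j$ to the system formed by the earlier terms, keeping the earlier rates fixed. Put $\tau=\lambda_j(2-s)$, and split time at $\tau=\tau_0$.

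While $\tau\ge\tau_0$, the relative weight of the new term on bounded sets is at most $M\exp(Me^\tau-\varepsilon^2e^{2\tau}/2)$, with $M$ independent of $\lambda_j$. The change in velocity is at most this weight times $M(1+\lambda_je^\tau)$. Its integral in $s$ tends to zero as $\tau_0\to\infty$, uniformly in $\lambda_j$. By Grönwall's inequality, in this limit the earlier coordinates follow the earlier system, and $\xi_j$ stays at $\xi_j^0$.

The remaining time is $\tau_0/\lambda_j$. The earlier coordinates have bounded speed, so they freeze as $\lambda_j\to\infty$. In the variable $\tau$, coordinate $j$ converges to the monotone flow that transports the measure
$$B\,\mathcal N(0,1)+W\,\mathcal N(-\varepsilon e^\tau,1).$$
Here $B$ is the final value of the sum of the earlier terms, and $W$ is the final value of term $j$ without its last factor. This flow conserves the mass to the right of the particle. Letting $\tau_0\to\infty$,
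$$B\,\bar\Phi(\xi_j^0)=B\,\bar\Phi(\xi_j(2))+W\,\bar\Phi(\xi_j(2)+\varepsilon).$$
The solution $\xi_j(2)$ depends continuously on all parameters. Induction on $j$, followed by $\varepsilon\to0$, proves (17).

**Step 2: the weights.** Let $R=1/\bar\Phi(H)$. Then $2e^{H^2/2}\le R\le CHe^{H^2/2}$. Choose
$$\alpha_1=R\alpha_0,\qquad\alpha_{j+1}=2Re^{-H^2/2}\alpha_j\quad(j\ge1).$$
After normalization, $\alpha_0\ge e^{-H^2/2}(CH)^{-n}$.

We show by induction that $W_j\ge RB_j$. This holds for $j=1$. If it holds for $j$, then (17) gives $\bar\xi_j\ge H$ and $B_{j+1}\le2W_j$. Therefore
$$W_{j+1}\ge2RW_j\ge RB_{j+1}.$$
It follows that $B_{n+1}\ge R^n\alpha_0$.

Fix a closed ball of standard Gaussian measure greater than $3/4$. By Step 1, we can fix $\varepsilon$ and finite rates such that, for all $\xi^0$ in this ball,
$$\log\frac{F_2(\xi(2))}{F_1(\xi^0)}\ge\frac{nH^2}2+\frac12 .\tag{18}$$

**Step 3: realization by a heat flow.** Let $d=nN$, with coordinates $x_{il}$ for $i\le n$ and $l\le N$. Set
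$$\chi_{il}=\sqrt{2/N}\cos(\sqrt{\lambda_i}\,x_{il}),\qquad\xi_i=\sum_l\chi_{il},\qquad\tilde p_s=\sum_j\alpha_j\prod_{i,l}\big(1+m_{ji}(s)\chi_{il}\big).$$
The function $\tilde p_s$ is a periodic solution of the heat equation with mean one. For large $N$, it is at least $\alpha_0$ on $0\le s\le2$.

Choose the point at time $1$ uniformly in a period cell, and let $N\to\infty$. Then $\xi$ converges in law to a standard Gaussian vector. In probability,
$$\sum_l\chi_{il}^2\to1,\qquad\sum_l(\chi'_{il})^2\to\lambda_i .$$
Along the flow of $-\nabla\log\tilde p_s$, each coordinate moves by $O(N^{-1/2})$. So these two limits persist uniformly for $1\le s\le2$.

Expanding the logarithm of each product shows that the $j$th term of $\tilde p_s$ equals the $j$th term of $F_s(\xi)$ times $1+o(1)$. Differentiating $\xi_i$ along the flow gives (16) with an additive error $o(1)$. By Grönwall's inequality and (18), for large $N$ the depth exceeds $nH^2/2+1/4$ on at least three quarters of the cell. Since $\tilde p_1\ge\alpha_0$, this event has probability at least $3\alpha_0/4$ under $\tilde p_1$.

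To obtain a target on $\mathbb R^d$, restrict $\tilde p_0$ to a box of many period cells and normalize. Far from the boundary of the box, the heat solution and its gradient converge to the periodic ones, uniformly on $[1,2]$ and up to the normalizing factor. That factor cancels in (1) and (2). The periodic velocity is bounded, and the boundary layer has vanishing relative mass. For a large enough box, therefore,
$$\mathbb P\big(\mathcal D_{1,2}\ge nH^2/2\big)\ge\frac{\alpha_0}2\ge\frac12e^{-H^2/2}(CH)^{-n}.$$

Take $H^2=2n\log(n+1)$, and let $n$ be the least integer with $n^2\log(n+1)\ge D$. The last probability is at least $e^{-Cn\log(n+1)}\ge e^{-C\sqrt{D\log D}}$. ∎
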